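# The cost of distributed on-line self-localization for sensors diffusing on a circle or a sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morral and Bianchi proposed a distributed on-line algorithm which localizes fixed sensors from sporadic signal strength readings, and suggested using it to track moving sensors. We study how far such an extension can go. In our model, $N$ sensors follow Brownian motions on a circle or a two-dimensional sphere. Each one takes log-normal range readings with uniformly random partners at rate $\lambda$. The goal is to estimate the current configuration better than chance as $N\to\infty$. For every sufficiently large noise level we find the exact thresholds. A fusion center needs $\lambda=1/\theta$, where $\theta$ is an explicit function of the noise, and distributed algorithms need $\lambda=2/\theta$. The distributed lower bound allows unlimited memory and message sizes, $o(\log N)$ additional random exchanges per node, and $N^{1-\varepsilon}$ broadcast bits, both per unit time. It is attained by an Oja-type recursion with a bounded number of registers. On the circle, the distributed threshold is strictly larger at every noise level, and the two thresholds tend to $2$ and $4$ as the noise vanishes.

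**Keywords:** Localization, Wireless sensor networks, Received signal strength indicator, Gossip algorithms, Tracking, Lower bounds

## 1. Introduction

Low-cost radios report a received signal strength indicator (RSSI), from which distances can be roughly estimated. Morral and Bianchi [1] used such readings in a distributed on-line version of multidimensional scaling (MDS), based on Oja's algorithm. Their analysis concerns fixed sensors, and they point to the tracking of moving sensors as a natural use of the method.

Motion changes the problem. A fixed network can make up for limited communication by running longer. In a moving network, a reading may be out of date before it reaches the nodes which need it. In this paper we measure the resulting loss, for sensors diffusing on a circle or a sphere and meeting uniformly at random.

Let $\lambda_c$ be the critical measurement rate for tracking better than chance with a **fusion center**. Let $\lambda_d$ be the corresponding rate for **distributed** algorithms, under the communication limits of Section 4.1. We prove that $\lambda_d=2\lambda_c$, and compute both rates, when the noise level exceeds an absolute constant. On the circle we also prove that $\lambda_d>\lambda_c$ at every noise level, and that $\lambda_d/\lambda_c\to2$ as the noise vanishes.

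The factor two has a simple origin. When node $i$ measures its distance to node $j$, the reading is useful to the extent that the position of $j$ is known. A center can infer that position from the earlier and the later readings of $j$. Node $i$ only hears about the earlier ones. The main work is to show that no nonlinear processing makes up for the missing half.

Section 2 gives the model and reviews earlier work. Sections 3 and 4 present a centralized and a distributed algorithm. Section 5 contains the lower bounds and the main theorem, and Section 6 concludes. The longer proofs are in the Appendix.

## 2. The framework

### 2.1. Network model

Let $p\in\{2,3\}$ and $n=p-1$. Let $S$ be the unit sphere of $\mathbb R^p$. Integrals, densities and $L^q$ norms on $S$ refer to the uniform probability measure.

The positions $z_1(t),\dots,z_N(t)$ are independent stationary Brownian motions on $S$, with generator $\Delta/n$ and semigroup $P_t$. Thus $\mathbb E[z_i(t')\mid z_i(t)]=e^{-|t-t'|}z_i(t)$, and the time unit is the relaxation time of the motion.

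An algorithm uses the readings taken up to time $t$ to produce estimates $\hat z_i(t)$ in the unit ball. It has no influence on the motion or on which nodes meet. Its error is
$$\mathcal E_N(t)=\mathbb E\min_{O\text{ orthogonal}}\frac1N\sum_i|\hat z_i(t)-Oz_i(t)|^2 .$$
The trivial estimate $\hat z_i=0$ has error $1$.

**Definition 1.** A sequence of algorithms *tracks* if $\limsup_N\sup_{t\ge t_N}\mathcal E_N(t)<1$ for some times $t_N$. It is *blind* if $\liminf_N\inf_t\mathcal E_N(t)\ge1$.

### 2.2. Received signal model

Each pair of nodes has *measurement contacts* at the times of an independent Poisson process of rate $\lambda/N$. This is a continuous-time version of the sparse measurements of [1], with probabilities $q_{ij}$ of order $1/N$.

Each contact produces one RSSI reading, seen by both nodes. Under log-normal shadowing with variance $\sigma^2$ and path loss exponent $\eta$, a reading between positions $x$ and $z$ is an affine function of
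$$Y=L(x,z)+s\xi,\qquad s=\frac{\sigma\log 10}{10\eta}>0 .$$
Here $L(x,z)$ is $\log|x-z|$ minus its mean over $S\times S$, logarithms are natural, and the variables $\xi$ are independent standard normal. For independent uniform $x,z$, set
$$c(y)=\mathbb E[\langle x,z\rangle\mid Y=y],\qquad \theta=\mathbb E[c(Y)^2].$$

Let $\mathcal L$ be the operator with kernel $-L$. On spherical harmonics of degree $j\ge1$ its eigenvalue is $\beta_j=1/(2j)$ if $p=2$, and $\beta_j=1/(2j(j+1))$ if $p=3$. Since $\mathbb E[Yc(Y)]=-\beta_1$, the Cauchy–Schwarz inequality gives
$$\theta\ge \beta_1^2/(s^2+\operatorname{Var}L).\tag{1}$$

### 2.3. Overview of related results

**Fixed nodes:** Localization by MDS was proposed in [2]. Minimax rates for classical scaling from a full noisy distance matrix are proved in [3]. Distributed versions of Oja's algorithm are studied in [1] and, for pairwise gossip, in [4]. The pairwise update of Section 4 is of the same kind.

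**Moving nodes:** A stochastic stress minimization algorithm is analyzed in [5]. Error bounds for centralized angular synchronization with smoothly varying angles are given in [6]. The closest work is that of Ghasemian et al. [7] on dynamic block models (see also [8]). They derive a Kesten–Stigum threshold for off-line inference and, for two groups, conjecture impossibility below it. The condition $\lambda\theta>1$ is the continuous-time analogue of their formula. A factor two between filtering and smoothing a single signal at low signal-to-noise ratio appears in [9]. We know of no earlier separation between distributed and centralized tracking thresholds.

**Techniques:** Weighting edges by posterior means goes back to labelled block models [10], and sums over self-avoiding paths to [11, 12]. The reduction to a tree follows [13]. Bounding the information on a tree by subadditivity and contraction follows [14, 15].

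## 3. Centralized tracking

### 3.1. Preliminaries

The function $c$ is nonincreasing, because $c'(y)=s^{-2}\operatorname{Cov}(\langle x,z\rangle,L\mid Y=y)\le0$. The next lemma therefore applies to $w=c$.

**Lemma 1.** *Let $w$ be bounded and nonincreasing, with $\mathbb Ew(Y)=0$. Let $K_w$ be the operator with kernel $k_w(x,z)=\mathbb E[w(Y)\mid x,z]$. Then $K_w$ vanishes on constants, multiplies linear functions by $\mathbb E[w(Y)c(Y)]$, and has this number as its $L^2$ operator norm.*

*Proof.* The kernel is a bounded nondecreasing function of $u=\langle x,z\rangle$. Its eigenvalue in degree $j$ is $\mathbb E[k_wG_j(u)]$, where $G_j$ is the Chebyshev ($p=2$) or Legendre ($p=3$) polynomial. This gives the first two claims.

Up to a constant, $k_w$ is a positive mixture of kernels $\mathbf 1\{u>a\}$. By the differential equation of $G_j$, the eigenvalue of such a kernel in degree $j\ge1$ is its eigenvalue in degree one times $G_j'(a)/G_j'(1)$. This ratio lies in $[-1,1]$. ∎

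**Lemma 2.** *Suppose that vectors $X_i$, a random orthogonal matrix $O$ and an event $E$ satisfy*
$$\mathbb E\Big[\frac1N\sum_i|X_i|^2;E\Big]\le C_0,\qquad \mathbb E\Big[\frac1N\sum_i\langle X_i,Oz_i(t)\rangle;E\Big]\ge c_0>0 .$$
*Let $\hat z_i$ be the projection of $(c_0/C_0)X_i$ onto the unit ball. Then $\mathcal E_N(t)\le1-c_0^2/C_0+4\mathbb P(E^c)$.*

*Proof.* The projection does not increase the distance to $Oz_i(t)$. Expand the square on $E$, and bound it by $4$ elsewhere. ∎

### 3.2. The algorithm

Assume $\lambda\theta>1$. Shift time so that the last $T$ time units form the window $[0,T]$. Let $\mathcal T$ be the operator on $L^2[0,T]$ with kernel $\lambda\theta e^{-2|t-t'|}$. Testing on constants shows that its norm $\Lambda$ is at least $\lambda\theta(1-\frac1{2T})$. Fix $T$ with $\Lambda>1$, and put $\ell=\lceil\log N/\log\Lambda\rceil$.

> **Algorithm 1: Centralized tracking**
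>
> 1. For $j\le p<i$, list the self-avoiding paths of $\ell$ contacts in $[0,T]$ which lead from $i$ to $j$ and have no interior node in $\{1,\dots,p\}$. The contact times $t_1,\dots,t_\ell$ may be in any order.
> 2. With $t_0=t_{\ell+1}=T$ and readings $Y_1,\dots,Y_\ell$, set
> $$X_{ij}=N\Lambda^{-\ell}\sum_{\text{paths}}\ \prod_{k=1}^{\ell}c(Y_k)\prod_{k=0}^{\ell}e^{-|t_{k+1}-t_k|}.$$
> 3. Set $X_i=(X_{ij})_{j\le p}$, with $X_i=0$ for $i\le p$. Rescale and project as in Lemma 2.

The expected number of paths is polynomial in $N$.

**Proposition 1.** *For every $s>0$, Algorithm 1 tracks if $\lambda\theta>1$.*

The proof is in Appendix A.

## 4. Distributed on-line tracking

### 4.1. Communication model

**Definition 2.** In an *$(R_N,B_N)$-distributed algorithm*, each node computes its own estimate, with unlimited memory and computing power. Information travels in three ways.

1. At a measurement contact, the two nodes may exchange all they know.
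2. They may do the same at *data contacts*. These occur independently at Poisson rate $R_N/N$ for each pair and carry no reading.
3. There is a public broadcast channel. Its transcript in each unit time interval, including senders and timing, is described by at most $B_N$ bits. It may even be written by an oracle which knows the positions.

We say that communication is *limited* if $R_N=o(\log N)$ and $B_N\le N^{1-\varepsilon}$ for some fixed $\varepsilon>0$.

The algorithm of [1] makes two broadcasts per iteration. When it is fed with the readings of Section 2.2, it has limited communication provided that its messages have $O(\log N)$ bits and it runs at most $N^{1-2\varepsilon}$ iterations per unit time.

### 4.2. Main algorithm

Assume $\lambda\theta>2$. Let $w(y)$ be $c(\max(y,-A))$ minus its mean, and set
$$\alpha=\lambda\mathbb E[w(Y)c(Y)]-1 .$$
As $A\to\infty$, both $\mathbb E[wc]$ and $\mathbb E[w^2]$ tend to $\theta$. We can therefore fix $A$ such that
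$$2\alpha>\lambda\mathbb E[w(Y)^2].\tag{2}$$

> **Algorithm 2: Distributed on-line tracking**
>
> **Initialize:** each node draws $U_i\sim\mathcal N(0,NI_p)$ independently.
>
> **Between contacts:** $\dot U_i=-\alpha U_i$.
>
> **At a contact $\{i,j\}$ with reading $Y$:** $(U_i,U_j)\leftarrow(U_i+w(Y)U_j,\ U_j+w(Y)U_i)$.
>
> **Output:** run two copies, each restarted every $2\log^2N$ time units, half a period apart. Rescale and project the $U_i$ of the older copy as in Lemma 2.

Each node holds $2p$ real numbers and a common clock, and readings are discarded after use. The constant $\alpha$ takes the place of the normalization which [1] estimates by a second broadcast.

### 4.3. Performance analysis

**Proposition 2.** *For every $s>0$, Algorithm 2 tracks if $\lambda\theta>2$, with $R_N=B_N=0$ and $t_N=\log^2N$.*

The proof is in Appendix B. With logarithmically many data contacts, the network can do as well as Algorithm 1.

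**Proposition 3.** *If $\lambda\theta>1$ and $R_N\ge\rho\log N$ for some fixed $\rho>0$, then an $(R_N,0)$-distributed algorithm tracks.*

*Proof.* We use the standard flooding estimate (cf. [16]). A message known to $k$ nodes reaches a new node at rate $R_Nk(N-k)/N$. Its flooding time $\tau$ thus satisfies
$$\mathbb Ee^{R_N\tau/4}=\prod_{k<N}\Big(1-\frac N{4k(N-k)}\Big)^{-1}\le\exp\sum_{k<N}\frac N{2k(N-k)}\le eN .$$
Apply Markov's inequality and a union bound over the sources. With probability at least $1-e/N$, every node knows at time $t$ all the readings taken before $t-12/\rho$. Each node computes its $X_i$ from these readings. The delay multiplies $c_0$ in Lemma 2 by $e^{-12/\rho}$, and the failure event adds $O(1/N)$ to the error. ∎

## 5. Lower bounds

### 5.1. The information carried by one reading

For a smooth positive density $\mu$ on $S$, set
$$D(\mu)=\int\mu\log\mu,\qquad \mathcal I(\mu)=\frac1n\int\frac{|\nabla\mu|^2}\mu .$$
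Then $\frac d{dt}D(P_t\mu)=-\mathcal I(P_t\mu)$. We use two known sharp inequalities, the logarithmic Sobolev inequality [17, 18] and the logarithmic Hardy–Littlewood–Sobolev inequality [19, 20]:
$$2D(\mu)\le\mathcal I(\mu),\tag{3}$$
$$n\langle\mu,\mathcal L\mu\rangle\le D(\mu).\tag{4}$$

Let $Q_y$ be the symmetric Markov operator whose kernel $\kappa_y(x,z)$ is proportional to $\exp(-(y-L(x,z))^2/2s^2)$. It multiplies linear functions by $c(y)$.

Suppose that $z$ has density $\mu$, and that $x$ is uniform and independent of $z$. Then the law of $Y$ does not depend on $\mu$, and the posterior density of $x$ is $Q_Y\mu$. Define
$$F(\mu)=\mathbb E\,D(Q_Y\mu),\qquad \theta^*=\sup_{\mu\ne1}\frac{2F(\mu)}{\mathcal I(\mu)} .$$
Thus $\theta^*$ compares the information passed on by a reading with the rate at which motion destroys information. By convexity $F\le D$, so (3) gives $\theta^*\le1$.

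**Proposition 4.** *Let $s>0$. If $\lambda\theta^*<1$, every centralized algorithm is blind. If $\lambda\theta^*<2$, every distributed algorithm with limited communication is blind.*

**Proposition 5.**

*(i) There is an absolute constant $s_0$ such that $\theta^*\le\theta$ for all $s\ge s_0$ and $p\in\{2,3\}$. Moreover $\theta\sim\beta_1^2/s^2$ as $s\to\infty$.*

*(ii) If $p=2$, then $\theta^*\le\min(\frac12,\frac{35}{18}\theta)$ for every $s>0$.*

These are proved in Appendices C, D and E.

### 5.2. Main result

Let $\lambda_c$ be the infimum of the rates at which some centralized algorithm tracks. Define $\lambda_d$ in the same way for distributed algorithms, for any given limited $(R_N,B_N)$.

**Theorem 1.** *In the model of Section 2, the following hold.*

*(i) On the circle and on the sphere, for every $s\ge s_0$,*
$$\lambda_c=\frac1\theta,\qquad\lambda_d=\frac2\theta .$$
*Below each threshold, all algorithms of the corresponding class are blind. As $s\to\infty$, $\lambda_d\sim8(p-1)^2s^2$.*

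*(ii) On the circle, for every $s>0$,*
$$2\le\lambda_c\le\frac1\theta,\qquad \max\Big(4,\frac{36}{35\,\theta}\Big)\le\lambda_d\le\frac2\theta .$$
*In particular $\lambda_d>\lambda_c$ for every $s>0$, and $(\lambda_c,\lambda_d)\to(2,4)$ as $s\to0$.*

*Proof.* Propositions 1, 2 and 4 give $1/\theta^*\le\lambda_c\le1/\theta$ and $2/\theta^*\le\lambda_d\le2/\theta$. Now apply Proposition 5.

For the last claim, note that $L=\log|x-z|$ on the circle. As $s\to0$, the estimate $\max(-1,1-e^{2Y}/2)$ converges in $L^2$ to $\langle x,z\rangle$. Hence $\theta\to\mathbb E\langle x,z\rangle^2=1/2$. ∎

By Proposition 3, the condition $R_N=o(\log N)$ cannot be relaxed to $R_N\le\rho\log N$ for any $\rho>0$.

## 6. Conclusion

For sensors diffusing on a circle or a sphere under strong shadowing, a linear on-line recursion with a few registers has the best threshold among all algorithms with limited communication. That threshold is twice the centralized one. Equivalently, at a given measurement rate, a fusion center tolerates twice the diffusivity.

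The results concern estimation better than chance, with contacts that do not depend on the positions. We have not computed $s_0$. For $0<s<s_0$ the exact thresholds remain open, and in that range the strict gap is proved only on the circle.

## Appendix A. Proof of Proposition 1

Constants may depend on $\lambda,s,T$ but not on $N$. We check Lemma 2 with $E$ the whole space. Expected sums over distinct contacts are computed by the Mecke formula, each contact contributing a factor $(\lambda/N)\,dt$.

*First moment.* Let $Z$ be the $p\times p$ matrix with rows $z_j(T)^\top$, $j\le p$. Fix the nodes and times of a path, and integrate out the nodes one at a time, starting from $i$. Lemma 1 gives
$$\mathbb E\Big[z_i(T)\prod_kc(Y_k)\,\Big|\,Z\Big]=\theta^\ell\prod_{k=0}^\ell e^{-|t_{k+1}-t_k|}\,z_j(T).$$
There are $(1-o(1))N^{\ell-1}$ choices of interior nodes. Hence $\mathbb E[X_iz_i(T)^\top\mid Z]=\rho_NZ$ for $i>p$, where
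$$\rho_N=(1-o(1))\lambda\theta\Lambda^{-\ell}\langle\psi,\mathcal T^{\ell-1}\psi\rangle,\qquad\psi(t)=e^{-2(T-t)}.$$
The operator $\mathcal T$ is positive semidefinite and has a nonnegative top eigenfunction, so $\rho_N$ is bounded away from zero. Let $O$ be the orthogonal polar factor of $Z$. Then $\mathbb E\langle X_i,Oz_i(T)\rangle\ge\rho_N$, because the nuclear norm of $Z$ is at least $1$.

*Second moment.* Expand $X_{ij}^2$ over pairs of paths. The common nodes and common contacts of a pair form $k\ge1$ disjoint *shared segments*, some of which may be single nodes. Let $e$ be the number of common contacts. The rest of each path consists of $k-1$ *private segments*, whose interior nodes are not on the other path. The union has $2\ell-e$ contacts, and $2\ell-e-k$ nodes other than $i,j$.

Condition on the trajectories of the common nodes and on the common readings. The private segments are then independent. Consider one with $m\ge2$ contacts and time gaps $\tau_1,\dots,\tau_{m-1}$. The conditional mean of its product of readings $\prod c(Y)$ has the form
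$$\big\langle k_c(x,\cdot),\,P_{\tau_1}K_cP_{\tau_2}\cdots K_cP_{\tau_{m-1}}k_c(\cdot,z)\big\rangle .$$
The kernel $k_c$ is centered and bounded by $1$. By Lemma 1, this mean is at most $\theta^{m-2}e^{-\sum\tau_r}$ in absolute value. The same bound holds trivially for $m=1$.

The common contacts form a forest. By rotation invariance they contribute $\mathbb E\prod c(Y)^2=\theta^e$.

Keep the time weights at the interior nodes of all segments, and bound the other time weights by $1$. Each interior node then carries a factor $e^{-2\tau}$. After integration over the times, a shared or private segment with $m\ge1$ contacts contributes at most
$$N^{-m}\theta^{-2}\lambda\theta\langle1,\mathcal T^{m-1}1\rangle\le C(\Lambda/N)^m .$$
Each intersection pattern therefore contributes at most $C^kN^{2-k}\Lambda^{-e}$ to $\mathbb EX_{ij}^2$. There are three cases.

- If $k=1$, the paths coincide, and the contribution is at most $CN\Lambda^{-\ell}\le C$.
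- If $k=2$, the pattern is given by the lengths $e_1,e_2$ of the common beginning and end. The sum of $\Lambda^{-e_1-e_2}$ is bounded.
- If $k\ge3$, there are at most $(2(\ell+1)^3)^k$ patterns, since a shared segment is specified by two starting indices, a length and an orientation. The total is $o(1)$.

Thus $\mathbb EX_{ij}^2\le C$, and Lemma 2 applies. ∎

## Appendix B. Proof of Proposition 2

Consider one copy, started at time $0$, and let $t\le2\log^2N$. The function $w$ is bounded and constant near $-\infty$. By Gaussian smoothing, $k_w$ and $\mathbb E[w(Y)^2\mid x,z]$ are therefore smooth on $S\times S$, including on the diagonal.

Let $\|\cdot\|$ be the norm of the Sobolev space $H^{-4}(S)$, defined through spherical harmonics. The map $z\mapsto\delta_z$ is $C^2$ into this space, and $\|\psi\zeta\|\le C\|\psi\|_{H^4}\|\zeta\|$. Set
$$\zeta=\frac1N\sum_iU_i\delta_{z_i},\qquad V=\frac1N\sum_i|U_i|^2,\qquad\varpi=\frac1N\sum_i\delta_{z_i}-1 .$$
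Each contact multiplies $V$ by at most a constant, so all the moments below are finite.

By Itô's formula, $\|\varpi\|^2$ has drift at most $C/N$. Its initial mean is also at most $C/N$. Let $\tau$ be the first time at which $\|\varpi\|\ge N^{-1/4}$. The maximal inequality gives $\mathbb P(\tau\le t)\le C(1+t)N^{-1/2}=o(1)$.

The drift of $\zeta$ is
$$\Big(\frac\Delta n+\lambda K_w-\alpha\Big)\zeta+\lambda(K_w\zeta)\varpi-\frac\lambda Nk_w(x,x)\zeta ,\tag{5}$$
where $k_w(x,x)$ is a constant. Before $\tau$, the last two terms have norm at most $CN^{-1/4}\|\zeta\|$. By Lemma 1 and $\alpha>0$, the operator in the first term is nonpositive and vanishes on linear functions. The Brownian motions and the jumps contribute a quadratic variation of rate at most $CV/N$.

The drift of $V$ is
$$-2\alpha V+\frac\lambda{N^2}\sum_{i\ne j}\Big(\mathbb E[w(Y)^2\mid z_i,z_j]\,|U_j|^2+2k_w(z_i,z_j)\langle U_i,U_j\rangle\Big).$$
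Before $\tau$, this is at most $(\lambda\mathbb E[w^2]-2\alpha+CN^{-1/4})V+C\|\zeta\|^2$. By (2), there is $\delta>0$ such that, for large $N$ and before $\tau$,
$$\operatorname{drift}\|\zeta\|^2\le CN^{-1/4}\|\zeta\|^2+\frac{CV}N,\qquad\operatorname{drift}V\le-\delta V+C\|\zeta\|^2 .$$

It follows that $W=\|\zeta\|^2+CV/(\delta N)$ has drift at most $C'N^{-1/4}W$. Since $\mathbb EW(0)=O(1)$, we get $\mathbb EW(t\wedge\tau)=O(1)$. The second drift bound, applied to $e^{\delta t}V$, then yields
$$\mathbb E[V(t);t<\tau]\le Np\,e^{-\delta t}+C .$$
This is bounded for $t\ge\log^2N$.

Finally, let $M=\frac1N\sum_iU_iz_i^\top$, which is $\zeta$ evaluated on linear functions. Let $O$ be the polar factor of $M(0)$. Then $\operatorname{tr}(O^\top M(0))\ge|\operatorname{tr}M(0)|$, and $\operatorname{tr}M(0)$ is standard normal.

By (5), the drift of $M$ before $\tau$ is $O(N^{-1/4}\|\zeta\|)$. By Cauchy–Schwarz, the event $\{\tau\le t\}$ contributes $o(1)$ to $\mathbb E\operatorname{tr}(O^\top M(t\wedge\tau))$. Hence
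$$\mathbb E[\operatorname{tr}(O^\top M(t));t<\tau]\ge\sqrt{2/\pi}-o(1).$$
Lemma 2 applies with $E=\{t<\tau\}$, uniformly for $\log^2N\le t\le2\log^2N$. From time $\log^2N$ on, the age of the older copy is always in this range. ∎

## Appendix C. Proof of Proposition 4

### C.1. Two random trees

Fix $T>1$ and an integer $H\ge1$. In the *two-sided tree*, every sensor has children at the times of a Poisson process of rate $\lambda$ on $[0,T]$. Each child is a new independent sensor, and a reading is taken between parent and child at the attachment time. In the *causal tree*, a sensor attached at time $v$ has children only in $[0,v)$, and the root counts as attached at time $T$.

In both trees, a sensor of generation $H$, or one attached before time $1$, has no children, and its whole trajectory is revealed. The data consist of the tree with its times, the readings, all positions at time $0$, and the revealed trajectories. Let $I_{T,H}$ be the mutual information between the data and the position of the root at time $T$.

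**Lemma 3.** *Assume $\lambda\theta^*<1$ for the two-sided tree, or $\lambda\theta^*<2$ for the causal tree. Then $\lim_{T\to\infty}\limsup_{H\to\infty}I_{T,H}=0$.*

*Proof.* Consider a child attached at time $v$, with $j$ generations allowed below it. Let $\phi_j(v)$ be the information which its reading and its subtree give about its parent's position at time $v$. For a revealed child this equals $I_0=I(L;Y)<\infty$. Otherwise it equals $\mathbb EF(\mu)$, where $\mu$ is the posterior density of the child's position at time $v$ given its subtree.

Now take a sensor $z$ whose children have $j$ generations allowed below them. Define two posterior densities of $z(u)$:

- $\mu_u^-$, given $z(0)$ and the data from the children attached before $u$;
- $\mu_u^+$, given the data from the children attached after $u$.

For $\epsilon\in(0,1)$, write
$$\Phi_j=\int_1^Te^{\epsilon u}\phi_j(u)\,du,\qquad J^\pm=\int_1^Te^{\epsilon u}\,\mathbb E\mathcal I(\mu^\pm_u)\,du .$$
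By the chain rule, $\mathbb ED(\mu_1^-)\le I(z(1);z(0))+\lambda I_0$, a finite constant.

Condition on the attachment times of the children of $z$. Between these times, $\mu_u^-$ follows the heat flow, so $D(\mu_u^-)$ has derivative $-\mathcal I(\mu_u^-)$. At an attachment time $v$, the new data are independent of the earlier data given $z(v)$. Hence $\mathbb ED(\mu^-)$ increases by at most $\phi_j(v)$. Multiply by $e^{\epsilon u}$, integrate, use (3), and average over the attachment times. This gives
$$e^{\epsilon T}\,\mathbb ED(\mu_T^-)+(1-\epsilon/2)J^-\le C+\lambda\Phi_j ,\tag{6}$$
with $C$ independent of $T$ and $j$.

The same argument applies in reversed time, starting from $\mu_T^+=1$. The weight then decreases along the flow, and we get $J^+\le\lambda\Phi_j$.

In the causal tree, the posterior of a sensor attached at time $u$ is $\mu_u^-$. In the two-sided tree it is proportional to $\mu_u^-\mu_u^+$. Given $z(u)$, the two scores $\nabla\log\mu_u^\pm(z(u))$ are independent and centered, so the expected Fisher informations add. Let $\chi=0$ in the causal case and $\chi=1$ in the two-sided case. The definition of $\theta^*$ gives
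$$\Phi_{j+1}\le\frac{\theta^*}2(J^-+\chi J^+)\le C+\frac{\lambda\theta^*}2\Big(\frac1{1-\epsilon/2}+\chi\Big)\Phi_j .$$
For small $\epsilon$, the last coefficient is below $1$. Since $\Phi_0<\infty$, $\limsup_j\Phi_j$ is bounded independently of $T$. Applying (6) to the root gives $\limsup_HI_{T,H}\le Ce^{-\epsilon T}$. ∎

By Pinsker's inequality, the posterior mean $m$ of the root satisfies $\mathbb E|m|\le\sqrt{2I_{T,H}}$.

We now return to the network. Shift the current time to $T$. If the algorithm has run for less than $T$, supply it with earlier contacts, which it may ignore. The bounds below are thus uniform in the current time.

Let $M=\frac1N\sum_i\hat z_iz_i(T)^\top$. Then $\mathcal E_N\ge1-2\sqrt p\,\mathbb E\|M\|_F$, so it suffices to show that $\mathbb E\|M\|_F\to0$.

### C.2. The fusion center

Expanding the square and using exchangeability,
$$\mathbb E\|M\|_F^2\le\frac1N+\mathbb E\,\big|\mathbb E[\langle z_1(T),z_2(T)\rangle\mid\text{data}]\big| .$$
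The right side can only increase when more is revealed.

The measurement contacts in $[0,T]$ form a sparse Poisson multigraph. The depth-$H$ neighborhoods of nodes $1$ and $2$ can be coupled, with probability $1-o(1)$, to two disjoint independent Poisson trees. Prune them as in C.1. Reveal everything up to time $0$, and all trajectories except those of the unrevealed sensors of the two trees.

By the Markov property, $z_1(T)$ and $z_2(T)$ are now conditionally independent, and each has the posterior of the root of a two-sided tree. Hence $\mathbb E\|M\|_F^2\le\sqrt{2I_{T,H}}+o(1)$. Lemma 3 concludes this case.

### C.3. Distributed algorithms

Let $\mathcal G$ be generated by the history up to time $0$, all random seeds of the nodes, and the times, types and endpoints of the contacts in $[0,T]$.

Let $C_i$ consist of $i$ and of the nodes joined to $i$ by a chain of contacts, of either type, whose times lie in $[0,T]$ and increase towards $i$. Let $\mathcal V_i$ be the list of readings on such chains. Set $m_i=\mathbb E[z_i(T)\mid\mathcal G,\mathcal V_i]$.

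*One node.* Put $r=\lambda+R_N$. Explore $C_1$ backwards in time. Until a label is repeated, this exploration is a Yule process of rate $r$ with independent uniform labels in $\{1,\dots,N\}$. The size of that process at time $T$ has second moment at most $2e^{2rT}=N^{o(1)}$. So a repetition has probability $o(1)$.

If there is no repetition, the branches attached by data contacts involve disjoint sets of sensors. Given $\mathcal G$, they are independent of the rest and may be deleted. What remains is a causal tree before pruning. Revealing trajectories as in C.1 only adds information, so
$$\mathbb E|m_1|\le\sqrt{2I_{T,H}}+o(1).\tag{7}$$

*Broadcasts.* There are at most $2^{(T+2)B_N}$ possible transcripts in the window. For each transcript $\omega$, let $\hat z_i^\omega$ be the output of node $i$ when the broadcasts are forced to equal $\omega$. It is a function of $\mathcal G$ and $\mathcal V_i$.

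Given $\mathcal G$, the matrices $\Xi_i^\omega=\hat z_i^\omega(z_i(T)-m_i)^\top$ are centered, with entries in $[-2,2]$. Any family of them whose sets $C_i$ are pairwise disjoint is independent.

The number of pairs $(i,j)$ with $C_i\cap C_j\ne\emptyset$ is at most $\sum_v|\{i:v\in C_i\}|^2$. By the Yule bound applied forwards in time, its mean is at most $N^{1+o(1)}$. Call $i$ *good* if $C_i$ meets at most $N^{\varepsilon/2}$ of the sets $C_j$. The expected number of other nodes is $o(N)$.

A greedy coloring splits the good nodes into at most $N^{\varepsilon/2}$ classes, each with pairwise disjoint sets $C_i$. As in [21], Hoeffding's lemma within classes and Hölder's inequality across classes give, for each matrix entry,
$$\mathbb P\Big(\Big|\frac1N\sum_{i\text{ good}}(\Xi_i^\omega)_{ab}\Big|>x\ \Big|\ \mathcal G\Big)\le2\exp\big(-x^2N^{1-\varepsilon/2}/8\big).$$
Since $B_N\le N^{1-\varepsilon}$, a union bound covers all transcripts, and in particular the actual one. Therefore $\mathbb E\|M\|_F\le\mathbb E|m_1|+o(1)$. Now use (7) and Lemma 3. ∎

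## Appendix D. Proof of Proposition 5(i)

We show that $F\le\theta D$ for large $s$, which suffices by (3). All constants here are absolute. Decompose
$$\mu=1+h+g,\qquad h(z)=p\langle m,z\rangle,\qquad m=\int z\mu .$$
Then $g$ contains only harmonics of degree at least $2$, and $\|g\|_1\le C$. Put $\Gamma=D(\mu)-\frac12\|h\|_2^2$. We use the elementary bound
$$(1+x)\log(1+x)\le x+\frac{x^2}2-\frac{x^3}6+\frac{x^4}3\qquad(x\ge-1).\tag{8}$$

*Step 1: quantities controlled by $\Gamma$.* Since $n\beta_1=1/2$, inequality (4) reads $\langle g,\mathcal Lg\rangle\le2\beta_1\Gamma$. Since $\beta_j\le\beta_1/2$ for $j\ge2$,
$$\|\mathcal Lg\|_2^2\le\beta_1^2\,\Gamma.\tag{9}$$

Let $\nu=e^h/\int e^h$. Writing $D(\mu\|\nu)$ for relative entropy,
$$\Gamma=D(\mu\|\nu)+\Big(\tfrac12\|h\|_2^2-\log\int e^h\Big).$$
A coordinate on $S$ has moment of order $2k$ equal to $(2k-1)!!/(p(p+2)\cdots(p+2k-2))$. Comparing power series shows that the bracket is at least $|m|^4/C$.

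Also $\nu=1+h+r$, with $\|r\|_\infty=O(|m|^2)$ and, by parity, $\int rh=O(|m|^4)$. Pinsker's inequality now gives
$$D(\mu\|\nu)+\|\mu-\nu\|_1^2+|m|^4+\|g\|_1^2\le C\Gamma.\tag{10}$$

*Step 2: an arbitrary reading.* Write $Q=Q_y$ and $c=c(y)$. Then
$$D(Q\mu)=D(Q\mu\|Q\nu)+\int(\mu-\nu)\,Q\log Q\nu+D(Q\nu).$$
The first term is at most $D(\mu\|\nu)$.

The density $Q\nu=1+ch+Qr$ is bounded away from zero, so $Q\log Q\nu=c^2h+O(|m|^2)$. Since $\int(\mu-\nu)h=-\int rh$, the second term is $O(|m|^4+|m|^2\|\mu-\nu\|_1)$.

By (8) and $\int h^3=0$, the third term is at most $\frac12c^2\|h\|_2^2+O(|m|^4)$. With (10), we obtain
$$D(Q_y\mu)\le\tfrac12c(y)^2\|h\|_2^2+C\Gamma\quad\text{for every }y.\tag{11}$$

*Step 3: a typical reading.* Let $s\ge1$, $t=y/s^2$ and $\epsilon=|t|+1/s$. Assume $|t|\le1/20$. The kernel $\kappa_y$ is proportional to $e^v$, where $v=tL-L^2/(2s^2)$.

We have $|e^v-1-v|\le\frac12v^2e^{|L|/20}$. Moreover $e^{|L|/20}\in L^8$, and $L$ has moments of all orders. Hölder's inequality gives
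$$\|\kappa_y-1-tL\|_4\le C\epsilon^2 .$$
In particular $c(y)=-t\beta_1+O(\epsilon^2)$. Write $Q_y\mu=1+a+b$, with $a=c(y)h$ and $b=Q_yg$. By Minkowski's inequality,
$$\|a\|_4\le C\epsilon|m|,\qquad\|b\|_4\le C\epsilon\|g\|_1,\qquad\|b\|_2\le|t|\,\|\mathcal Lg\|_2+C\epsilon^2\|g\|_1 .$$

Apply (8) with $x=a+b$, noting that $\int ab=\int a^3=0$. The remaining cubic and quartic terms are bounded by $C\epsilon^3(|m|^4+\|g\|_1^2)$. By (9) and (10),
$$D(Q_y\mu)\le\tfrac12c(y)^2\|h\|_2^2+\big(\tfrac12t^2\beta_1^2+C\epsilon^3\big)\Gamma.\tag{12}$$

*Step 4: averaging.* For $t=Y/s^2$ we have $\mathbb Et^2=s^{-2}+O(s^{-4})$, $\mathbb E\epsilon^3=O(s^{-3})$ and $\mathbb P(|t|>1/20)=O(s^{-4})$. Hence $\theta=\beta_1^2s^{-2}+O(s^{-3})$. Use (12) when $|t|\le1/20$, and (11) otherwise:
$$F(\mu)\le\frac\theta2\|h\|_2^2+\Big(\frac{\beta_1^2}{2s^2}+\frac C{s^3}\Big)\Gamma .$$
For $s\ge s_0$ the bracket is at most $\theta$, so $F(\mu)\le\theta D(\mu)$. ∎

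## Appendix E. Proof of Proposition 5(ii)

Parametrize the circle by the angle. The angular distance $\omega$ between two independent uniform points is uniform on $[0,\pi]$. Moreover $L=\log(2\sin(\omega/2))$ has variance $\pi^2/12$. Put $\Psi(x)=(1+x)\log(1+x)-x$.

### E.1. The bound $\theta^*\le\frac{35}{18}\theta$

The operator $Q_y$ multiplies the $k$th Fourier mode by $c_k(y)=\mathbb E[\cos k\omega\mid Y=y]$. Fix $k\ge2$, and let $\theta_k=\mathbb Ec_k(Y)^2$ and $G(l)=\mathbb Ec_k(l+s\xi)$. Bessel's inequality for the functions $1$ and $\xi$ gives
$$\theta_k\ge\mathbb EG(L)^2+s^2\,\mathbb EG'(L)^2 .$$
On the other hand, integrating by parts,
$$\theta_k=\mathbb E[G(L)\cos k\omega]=-\frac1{2k}\mathbb E\big[G'(L)\sin k\omega\,\cot(\omega/2)\big].$$
The Fejér identity gives $\mathbb E[\sin^2k\omega\,\cot^2(\omega/2)]=2k-\frac12\le k^2$. By Cauchy–Schwarz, $\mathbb EG^2\ge2\theta_k^2$ and $\mathbb EG'^2\ge4\theta_k^2$. Together with (1), this yields
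$$\theta_k\le\frac1{2+4s^2}\le\frac{\pi^2}6\,\theta.\tag{13}$$

Write $\mu=1+h+g$ as in Appendix D, and let $\psi$ be the centered primitive of $\mu-1$. Since $\int\psi'\psi^2=0$,
$$0\le\int\mu\Big(\frac{\mu'}\mu+\psi\Big)^2=\mathcal I(\mu)-2\|\mu-1\|_2^2+\|\psi\|_2^2 .$$
As $\|\psi\|_2^2\le\|h\|_2^2+\frac14\|g\|_2^2$, we get
$$\mathcal I(\mu)\ge\|h\|_2^2+\tfrac74\|g\|_2^2.\tag{14}$$

Next, for $x,x'\ge-1$,
$$\Psi(x)+\Psi(x')\le\tfrac{577}{576}(x^2+x'^2)+\tfrac{17}{288}xx'=\tfrac{35}{72}(x-x')^2+\tfrac{33}{64}(x+x')^2 .$$
If $xx'\ge0$, this follows from $\Psi(x)\le x^2$. If $x<0<x'$, the left side is at most $x^2+x'^2/2$, which the right side exceeds by $(x+17x')^2/576$.

Apply this inequality to the values of $Q_y\mu-1$ at antipodal points. Since $h$ is odd,
$$D(Q_y\mu)\le\tfrac{35}{36}\|Q_yh\|_2^2+\tfrac{33}{32}\|Q_yg\|_2^2 .$$
Finally $\frac{33}{32}\cdot\frac{\pi^2}6<1.7<\frac{35}{36}\cdot\frac74$. Thus (13) and (14) give $F\le\frac{35}{36}\theta\,\mathcal I$.

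### E.2. The bound $\theta^*\le\frac12$

By convexity, $F$ can only increase if $\omega$ is observed exactly. For uniform $x$, the points $x+\omega$ and $x-\omega$ are independent and uniform. Hence
$$F(\mu)\le F_0:=\mathbb E\,\Psi\Big(\frac{A+A'}2-1\Big),$$
where $A,A'$ are the values of $\mu$ at two independent uniform points. Put $f=\sqrt\mu$. We must show that $F_0\le\int f'^2=\mathcal I(\mu)/4$.

*Step 1: a bound by moments.* For $a>0$, let $d_a(t)=e^{-ta}-e^{-t}+te^{-t}(a-1)$. Differentiating twice in $a$ shows that
$$\int_0^\infty d_a\frac{dt}{t^2}=\Psi(a-1),\qquad\int_0^\infty e^{-t}d_a\frac{dt}{t^2}=2\Psi\Big(\frac{a-1}2\Big).$$
Since $\mathbb EA=1$, it follows that
$$F_0=\frac12\int_0^\infty\big((\mathbb Ee^{-tA})^2-e^{-2t}\big)\frac{dt}{t^2}=2\,\mathbb E\Psi\Big(\frac{A-1}2\Big)+\frac12\int_0^\infty(\mathbb Ed_A)^2\frac{dt}{t^2}.$$

Let $x=\sqrt a-1$ and $q=(a+1)/(2\sqrt a)\ge1$. Frullani's formula, together with $\log q\ge(q-1)-(q-1)^2/2$, gives
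$$\int_0^\infty d_a^2\frac{dt}{t^2}=2a(q^2-1-2\log q)\le4a(q-1)^2=x^4 .$$
Also $2\Psi((a-1)/2)\le x^2+\frac23x^3$. Indeed, the right side minus the left side vanishes at $x=0$, and its derivative $2(1+x)(x-\log(1+x+x^2/2))$ has the sign of $x$. Minkowski's inequality now yields
$$F_0\le\int(f-1)^2+\frac23\int(f-1)^3+\frac12\Big(\int(f-1)^2\Big)^2 .$$
Set $b=\int f$, $d=1-b$ and $v=\int(f-b)^2=2d-d^2$. The last bound becomes
$$F_0\le v+\frac23\int(f-b)^3-d^2+\frac43d^3.\tag{15}$$

*Step 2: the cubic term.* Let $f_k$ be the Fourier coefficients of $f$. Then $\int f'^2=v+\delta^2$, where $\delta\ge0$ and $\delta^2=2\sum_{k\ge2}(k^2-1)|f_k|^2$. By Cauchy–Schwarz,
$$\int(f-b)^3=6\operatorname{Re}\sum_{j,k\ge1}f_jf_k\overline{f_{j+k}}\le3v\Big(\sum_{k\ge2}(k-1)|f_k|^2\Big)^{1/2}\le\sqrt{3/2}\;v\delta .$$
In view of (15), it remains to prove that
$$\sqrt{2/3}\;v\delta\le\delta^2+d^2-\tfrac43d^3.\tag{16}$$

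*Step 3: proof of (16).* If $d\le0.44$, then $d^2+4d\le2$, which gives $v^2/6\le d^2-\frac43d^3$. So (16) follows from $\sqrt{2/3}\,v\delta\le\delta^2+v^2/6$.

Now let $d>0.44$, so that $b<0.56$. Rotate the circle to make $f_1\ge0$. Since $f\ge0$, Cauchy–Schwarz gives
$$f_1^2\le b\int f\cos^2\le b(b+|f_2|)/2 .$$
Also $|f_2|\le\delta/\sqrt6$. Parseval's identity then yields
$$1\le2b^2+b\delta/\sqrt6+\delta^2/3.\tag{17}$$

If $\delta\le\sqrt{2/3}\,v$, the right side of (17) would be at most
$$2b^2+\tfrac13b(1-b^2)+\tfrac29<0.63+0.13+0.23<1 .$$
Hence $\delta>\sqrt{2/3}\,v$, which proves (16) when $d\le3/4$.

If $d>3/4$, then $b<1/4$, and (17) forces $\delta>1.2$. In that case $\delta^2-\sqrt{2/3}\,v\delta>\frac13\ge\frac43d^3-d^2$, and (16) holds again. ∎
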